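# Evaluation Complexity of Mixed Variational-Like Inequalities with Nonlinear Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed variational-like inequalities on a compact subset of $\mathbb R^n$ with a known kernel $\eta$ that is skew-symmetric and Lipschitz continuous in each variable. The unknown map belongs to a known convex class of uniformly bounded, uniformly $\eta$-cocoercive maps, for each of which the problem has a solution. We give an iterative scheme that finds an $\varepsilon$-solution with $O(n^2\log(1/\varepsilon))$ evaluations of the map; other work is not counted. In the worst case over such kernels and classes, this order is optimal for deterministic methods as $\varepsilon\to0$. The complexity can become exponential in $n$ if $\eta$-cocoercivity is weakened to $\eta$-monotonicity, or if the class is not convex. A variant of the scheme solves every convex class of uniformly Lipschitz equations that have zeros satisfying a uniform error bound.

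**Key Words.** Mixed variational-like inequalities, $\eta$-cocoercive maps, iterative schemes, centerpoints, oracle complexity.

## 1. Introduction

Let $K$ be a nonempty compact subset of $\mathbb R^n$, and let $T:K\to\mathbb R^n$, $\eta:K\times K\to\mathbb R^n$, and $f:K\to\mathbb R$. The mixed variational-like inequality problem (MVLIP) asks for $x^*\in K$ such that
$$\langle T(x^*),\eta(y,x^*)\rangle+f(y)-f(x^*)\ge0,\qquad\text{for all }y\in K.\tag{1}$$
The kernel $\eta(y,x)=y-x$ gives the classical mixed variational inequality. Nonlinear kernels were introduced to reach nonconvex problems, and existence theorems for them go back to Refs. 1–2.

Ansari and Yao (Ref. 3) asked for methods to accompany these existence theorems. They introduced $\eta$-cocoercivity and adapted the auxiliary problem schemes of Cohen (Ref. 4) and of Zhu and Marcotte (Ref. 5). Their kernel satisfies $\eta(x,y)=\eta(x,z)+\eta(z,y)$ and is affine in the first variable. Together, these conditions make $\eta(x,y)$ a linear function of $x-y$. Later methods also rely on structural conditions on the kernel; see for example Refs. 6–7. Two questions remain. Does $\eta$-cocoercivity suffice when the kernel has no algebraic structure beyond skew-symmetry? If so, what does the nonlinearity cost?

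We measure cost by the number of evaluations of $T$. The classical benchmark is $n\log(1/\varepsilon)$, attained for convex minimization and for Euclidean nonexpansive maps (Refs. 8–9). Bounds polynomial in $n$ and $\log(1/\varepsilon)$ are known in some other geometries. Rusciano (Ref. 10) treated convex functions on Hadamard manifolds, and Chen, Li, and Yannakakis (Ref. 11) treated $\ell_\infty$-contractions. Haslebacher, Lill, Schnider, and Weber (Ref. 12) obtained a bound quadratic in $n$ for $\ell_p$-contractions. These three papers use centerpoint theorems for the geometry at hand. The idea of obtaining a centerpoint from a fixed-point theorem is taken from Refs. 11–12.

In the present paper, we obtain the centerpoint from the solvability of the problem itself. Our results, for skew-symmetric Lipschitz kernels, are the following.

(i) If (1) is solvable for every map in a convex class of uniformly bounded, uniformly $\eta$-cocoercive maps, then $O(n^2\log(1/\varepsilon))$ evaluations suffice on that class (Theorem 3.1). Neither $K$ nor $f$ needs to be convex. Thus, an existence theorem for such a class yields a linearly convergent scheme.

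(ii) For small $\varepsilon$, some such kernels and classes require $\Omega(n^2\log(1/\varepsilon))$ evaluations from every deterministic method (Theorem 4.1). The worst-case price of a nonlinear kernel is therefore one factor of the dimension.

(iii) With $\eta$-monotonicity in place of $\eta$-cocoercivity, or without convexity of the class, deterministic methods can need $\varepsilon^{-\Omega(n)}$ evaluations (Theorem 4.2).

Theorem 3.2 is a version of (i) for equations, in which no kernel appears. As in Refs. 10–12, the auxiliary problems involve only known data, and we do not claim that they can be solved in polynomial time.

## 2. Preliminaries

Throughout, $\eta$ is *skew*, that is, $\eta(x,y)=-\eta(y,x)$. Following Ref. 3, a map $T$ is called:

(i) *$\eta$-monotone*, if $\langle T(x)-T(y),\eta(x,y)\rangle\ge0$ for all $x,y\in K$;

(ii) *$\eta$-cocoercive* with constant $\alpha>0$, if this inner product is at least $\alpha\|T(x)-T(y)\|^2$;

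(iii) *$\eta$-strongly monotone* with constant $\beta>0$, if it is at least $\beta\|x-y\|^2$.

Put
$$\Phi_u(x,y)=\langle u,\eta(y,x)\rangle+f(y)-f(x),\qquad G(x,u)=\max_{y\in K}\,[-\Phi_u(x,y)].$$
Then $G\ge0$, and $x$ solves (1) exactly when $G(x,T(x))=0$. We write $\mathrm{Sol}(T)$ for the solution set, and call $x$ an *$\varepsilon$-solution* if $G(x,T(x))\le\varepsilon$.

Let $\mathbb B$ be the closed unit ball. The data $(K,\eta,f)$ are *normalized* if $\operatorname{diam}K\le1$, $f$ is 1-Lipschitz, and $\eta$ is 1-Lipschitz in each variable. A nonempty class $\mathcal T$ of maps $K\to\mathbb B$ is *admissible* if:

(a) every $T\in\mathcal T$ is $\eta$-cocoercive with constant 1;

(b) $\mathrm{Sol}(T)\ne\emptyset$ for every $T\in\mathcal T$;

(c) $\mathcal T$ is convex.

The unit constants are a matter of scaling. Suppose that $\operatorname{diam}K\le D$, $\|T\|\le M$, the cocoercivity constant is $\alpha$, and $\eta,f$ have Lipschitz constants $\lambda,L$. Put $S=\max\{M,\lambda D/\alpha,L/\lambda\}$. Dividing $K,\eta,T,f$ by $D,\lambda D,S,\lambda DS$, respectively, normalizes the problem and divides $G$ by $\lambda DS$.

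For normalized data, (a) implies that $T$ is 1-Lipschitz and that
$$\Phi_{T(x)}(x,y)+\Phi_{T(y)}(y,x)\le-\|T(x)-T(y)\|^2.\tag{2}$$
Moreover,
$$|G(x,u)-G(x',u')|\le2\|x-x'\|+\|u-u'\|,\qquad u,u'\in\mathbb B.\tag{3}$$

The next standard result gives two cases in which the class of all maps $K\to\mathbb B$ satisfying (a) is admissible. The first includes the kernels of Ref. 3.

**Proposition 2.1.** Let $K$ be compact and convex, let $f$ be continuous and convex, and let $\eta$ be continuous. Assume one of the following:

(i) $\eta$ is affine in the first variable;

(ii) for all $x,y\in K$, there is $t\in(0,1]$ such that $z=x+t\eta(y,x)$ lies in $K$ and $f(z)\le(1-t)f(x)+tf(y)$.

Then (1) has a solution for every continuous $T$.

**Proof.** Let $\varphi$ be continuous on $K\times K$, convex in the second variable, and zero on the diagonal. Fan's inequality (Ref. 13) gives $x$ with $\varphi(x,\cdot)\ge0$. This proves (i). For (ii), apply (i) to the kernel $y-x$ and test the resulting inequality at $z$. $\square$

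**Lemma 2.1.** See Ref. 14. A point-to-set map of a simplex into itself with closed graph and nonempty convex values has a fixed point.

A *deterministic method* knows $K,\eta,f,\mathcal T,\varepsilon$. It evaluates the unknown $T\in\mathcal T$ at points that may depend on the previous values, and then returns a point of $K$.

## 3. Iterative Schemes

Fix $\delta\in(0,1]$. Partition $K$ and $\mathbb B$ into at most $(5/\delta)^n$ sets each, of diameter at most $\delta$. The products of these sets are called *cells*. For $\mathcal S\subseteq\mathcal T$, let $C(\mathcal S)$ be the set of cells containing a pair $(z,T(z))$ with $T\in\mathcal S$ and $z\in\mathrm{Sol}(T)$. Write
$$\mathcal S[x,u]=\{T\in\mathcal S:T(x)=u\}.$$
This class is convex whenever $\mathcal S$ is.

The scheme starts with $\mathcal T_1=\mathcal T$. Given $\mathcal T_k$, the auxiliary problem is to find $x_k\in K$ such that
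$$|C(\mathcal T_k[x_k,u])|\le\frac n{n+1}\,|C(\mathcal T_k)|,\qquad\text{for all }u\text{ with }G(x_k,u)>\varepsilon.\tag{4}$$
We then evaluate $T(x_k)$. If $x_k$ is an $\varepsilon$-solution, we stop. Otherwise, we set $\mathcal T_{k+1}=\mathcal T_k[x_k,T(x_k)]$.

**Theorem 3.1.** Let $(K,\eta,f)$ be normalized, let $\mathcal T$ be admissible, and let $0<\varepsilon\le1$ and $\delta=\varepsilon^2/25$. Then (4) has a solution at every step. For every $T\in\mathcal T$, the scheme returns an $\varepsilon$-solution of (1) after at most
$$1+2n(n+1)\log(125/\varepsilon^2)$$
evaluations.

**Proof.** *Existence of Solutions of Problem (4).* The class $\mathcal S=\mathcal T_k$ contains $T$ and is admissible. Suppose that (4) has no solution. Cover $K$ by open balls of radius $\delta$ with centers $p_1,\dots,p_m\in K$, and let $\varphi=(\varphi_1,\dots,\varphi_m)$ be a subordinate continuous partition of unity. For each $i$, there is $u_i\in\mathbb B$ such that
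$$G(p_i,u_i)>\varepsilon,\qquad |C_i|>\frac n{n+1}|C(\mathcal S)|,\qquad\text{where }C_i=C(\mathcal S[p_i,u_i]).\tag{5}$$
Any $n+1$ of the sets $C_i$ have a common element.

For each $c\in C_i$, choose $T_{ic}\in\mathcal S[p_i,u_i]$ having a solution $z$ with $(z,T_{ic}(z))\in c$. Let $T_i$ be the average of the $T_{ic}$ over $c\in C_i$. For a probability vector $\nu\in\mathbb R^m$, put
$$T^\nu=(1-\delta)\sum_i\nu_iT_i+\frac\delta m\sum_iT_i\ \in\mathcal S.$$
The sets $\mathrm{Sol}(T^\nu)$ are nonempty and compact, and they have a closed graph in $\nu$ by (3). Lemma 2.1 gives $\nu$ such that
$$\nu\in\operatorname{conv}\varphi(\mathrm{Sol}(T^\nu)).\tag{6}$$

We claim that every $T_{ic}$ is constant on $\mathrm{Sol}(T^\nu)$. Write $T^\nu=\sum w_{ic}T_{ic}$, where all $w_{ic}>0$. If $y,y'$ are solutions, then (2) and the affine dependence of $\Phi_u$ on $u$ give
$$0\le\Phi_{T^\nu(y)}(y,y')+\Phi_{T^\nu(y')}(y',y)\le-\sum w_{ic}\|T_{ic}(y)-T_{ic}(y')\|^2.$$
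This proves the claim.

Fix $y\in\mathrm{Sol}(T^\nu)$, and put $\bar u=T^\nu(y)$ and $\hat u=\sum\nu_iu_i$. If $\nu_i>0$, then (6) provides a solution $y_i$ with $\|y_i-p_i\|<\delta$. By the claim, $T^\nu(y_i)=\bar u$ and
$$\|T_{ic}(y)-u_i\|\le\delta\quad(\nu_i>0,\ c\in C_i),\qquad\|\bar u-\hat u\|\le3\delta.\tag{7}$$

By Carathéodory's theorem, $\hat u$ is a convex combination $\sum_{i\in I}\lambda_iu_i$, where $|I|\le n+1$ and $\nu_i>0$ on $I$. Choose $c\in\bigcap_{i\in I}C_i$ and a pair $(z,v)\in c$ with $G(z,v)=0$. Set $a_i=T_{ic}(y)$ and $b_i=T_{ic}(z)$. The graph of $T_{ic}$ meets $c$, so $\|b_i-v\|\le2\delta$. Hence,
$$\Big\|\sum\lambda_ia_i-\bar u\Big\|\le4\delta,\qquad\Big\|\sum\lambda_ib_i-v\Big\|\le2\delta.\tag{8}$$
Averaging (2), and using (3) with $G(y,\bar u)=G(z,v)=0$, we obtain
$$\sum\lambda_i\|a_i-b_i\|^2\le G\Big(y,\sum\lambda_ia_i\Big)+G\Big(z,\sum\lambda_ib_i\Big)\le6\delta.$$
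Since the mean minimizes the mean square distance,
$$\Big(\sum\lambda_i\|u_i-\hat u\|^2\Big)^{1/2}\le\Big(\sum\lambda_i\|u_i-v\|^2\Big)^{1/2}\le\sqrt{6\delta}+3\delta.$$
Thus, $\|u_i-\bar u\|\le\sqrt{6\delta}+6\delta$ for some $i\in I$. As $G(y_i,\bar u)=0$, inequality (3) gives
$$G(p_i,u_i)\le\sqrt{6\delta}+8\delta<\varepsilon,$$
contrary to (5).

*Number of Evaluations.* Initially there are at most $(5/\delta)^{2n}$ cells. Each unsuccessful step multiplies $|C(\mathcal T_k)|$ by at most $e^{-1/(n+1)}$. This number stays positive, because $T\in\mathcal T_k$. So there are at most $2n(n+1)\log(5/\delta)$ unsuccessful steps. $\square$

**Corollary 3.1.** Under the assumptions of Theorem 3.1, run the scheme successively with $\varepsilon=2^{-2^j}$, $j=0,1,\dots$. Let $\hat x_k$ minimize $G(x,T(x))$ among the first $k$ points evaluated. Then
$$G(\hat x_k,T(\hat x_k))\le Ce^{-ck/n^2},$$
with absolute constants $C,c>0$, and every cluster point of $\{\hat x_k\}$ solves (1). If $T$ is also $\eta$-strongly monotone, then $\hat x_k$ converges $R$-linearly to the unique solution.

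**Proof.** The runs up to index $j$ cost $O(n^22^j)$ evaluations, and $G$ is continuous. In the strongly monotone case, $\beta\|x-x^*\|^2\le G(x,T(x))$ for every solution $x^*$. $\square$

The scheme also applies to equations.

**Theorem 3.2.** Let $\operatorname{diam}K\le1$ and $\sigma,\varepsilon\in(0,1]$. Let $\mathcal T$ be a convex class of 1-Lipschitz maps $K\to\mathbb R^n$. Assume that each $T\in\mathcal T$ has a zero $z_T$ such that $\|T(x)\|\ge\sigma\|x-z_T\|$ on $K$. Then a point with $\|T(x)\|\le\varepsilon$ can be found with at most $1+2n(n+1)\log(45/(\sigma\varepsilon))$ evaluations.

**Proof.** Use the scheme with $G(x,u)=\|u\|$, $\mathrm{Sol}(T)=\{z_T\}$, and $\delta=\sigma\varepsilon/9$. The claim in the preceding proof is now trivial, and that proof is unchanged up to (8), with $\bar u=v=0$. Applying the error bound to $\sum\lambda_iT_{ic}$ at $y$ and $z$ gives $\|y-z\|\le6\delta/\sigma$. Therefore,
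$$\|u_i\|\le\delta+\|a_i-b_i\|+2\delta\le9\delta/\sigma=\varepsilon,\qquad i\in I,$$
contrary to (5). The steps are counted as before. $\square$

**Remark 3.1.** Let $\mathcal J$ be any compact convex set of invertible matrices. Consider the $C^1$ maps on $\mathbb B$ whose Jacobians lie in $\mathcal J$ and which satisfy $\langle T(x),x\rangle\ge0$ on the unit sphere. This class is convex, each member has a zero, and $T(x)-T(y)\in\mathcal J(x-y)$. After scaling, Theorem 3.2 applies, and $\mathcal J$ enters the bound only through the logarithm of $\max\|J\|\cdot\max\|J^{-1}\|$.

## 4. Lower Bounds

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. For $n\ge20$ and $0<\varepsilon\le\varepsilon_0(n)$, there are normalized data, with $K$ convex and $f=0$, and an admissible class of $\eta$-strongly monotone maps on which every deterministic method needs at least $cn^2\log(1/\varepsilon)$ evaluations to find an $\varepsilon$-solution.

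The proof chains together many small problems. Each costs about $n\log n$ evaluations and reveals only $O(\log n)$ bits of the location of the solution.

The first lemma constructs a kernel for a convex class of equations. Obtaining a common kernel by convex separation is familiar from invexity (Ref. 15). Nonsingular bilinear maps are used in a similar way for skew embeddings (Ref. 16).

For $p\in\mathbb R^d$ and $v\in\mathbb R^{d'}$, let $p*v\in\mathbb R^{d+d'-1}$ be the coefficient vector of the product of the corresponding polynomials. By compactness, $\|p*v\|$ lies between two positive multiples of $\|p\|\|v\|$, with constants depending only on $d,d'$.

**Lemma 4.1.** Let $R\ge R_0(d,d')$, and let $P\subset\mathbb R^d$ be a compact convex set within distance $R$ of the origin. Let $\mathcal V$ be the convex hull of finitely many $R$-Lipschitz maps $P\to\mathbb R^{d'}$ bounded by $R$. Assume that every $V\in\mathcal V$ satisfies
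$$\|p-q\|\le R\|V(p)-V(q)\|\qquad\text{whenever }\|V(p)\|,\|V(q)\|\le1/R.\tag{9}$$
Let $n=d+2d'-1$, regard $K=P/(2R)$ as a subset of $\mathbb R^n$, and put
$$T_V(p/(2R))=R^{-31}\big(V(p),\,p*V(p)\big).$$
Then there is a skew kernel such that $(K,\eta,0)$ is normalized and every $T_V$ maps into $\mathbb B$, is $\eta$-cocoercive with constant 1, and is $\eta$-strongly monotone. If $V(p^*)=0$, then
$$G(x,T_V(x))\ge R^{-56}\|p-p^*\|^2,\qquad x=p/(2R).\tag{10}$$

**Proof.** Write $U_V(p)=(V(p),p*V(p))$. We have
$$p*V(p)-q*V(q)=p*(V(p)-V(q))+(p-q)*V(q).$$
Hence, $\|p-q\|\|V(q)\|\le CR\|U_V(p)-U_V(q)\|$ with $C=C(d,d')$, and likewise with $p,q$ exchanged. Together with (9), this gives, for large $R$,
$$R^{-3}\|p-q\|\le\|U_V(p)-U_V(q)\|\le R^3\|p-q\|.$$
Let $m(p,q)$ be the element of least norm of the compact convex set
$$D(p,q)=\{U_V(p)-U_V(q):V\in\mathcal V\}.$$
Then $m$ is skew, and $\langle u,m(p,q)\rangle\ge R^{-6}\|p-q\|^2$ for $u\in D(p,q)$.

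We next regularize $m$. Let $\xi=(p,q)$, $\xi'=(p',q')$, and $r(\xi,\xi')=\|p-p'\|+\|q-q'\|$. The sets $D(\xi)$ and $D(\xi')$ are at Hausdorff distance at most $R^3r$. Adding the two projection inequalities gives
$$\|m(\xi)-m(\xi')\|^2\le R^3r\,(\|m(\xi)\|+\|m(\xi')\|)\le R^6r\,(2\|p-q\|+r).$$
Consequently, $\|m(\xi)-m(\xi')\|\le R^{-10}\|p-q\|+R^{16}r$. Define, coordinate by coordinate,
$$\tilde m_j(\xi)=\inf_{\xi'}\,[m_j(\xi')+R^{16}r(\xi,\xi')],\qquad\eta_0(p,q)=\tfrac12[\tilde m(p,q)-\tilde m(q,p)].$$
The kernel $\eta_0$ is skew and $\sqrt nR^{16}$-Lipschitz in each variable. It differs from $m(p,q)$ by at most $\sqrt nR^{-10}\|p-q\|$. For large $R$, therefore,
$$\langle u,\eta_0(p,q)\rangle\ge R^{-7}\|p-q\|^2,\qquad u\in D(p,q).$$
For $x=p/(2R)$ and $y=q/(2R)$, put $\eta(x,y)=R^{-18}\eta_0(p,q)$. The data are normalized, and
$$\langle T_V(x)-T_V(y),\eta(x,y)\rangle\ge R^{-56}\|p-q\|^2\ge\|T_V(x)-T_V(y)\|^2.$$
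Taking $q=p^*$ gives (10). $\square$

The second lemma supplies the small problems. Its points have rapidly growing coordinates, as in the stretched configurations of Ref. 17, and its maps follow the resisting oracle method of Ref. 8.

**Lemma 4.2.** Let $k\ge3$, $b=(k+1)^3$, and $r=\lfloor(k+1)\log(k+1)/4\rfloor$. There are a cube $W\subset\mathbb R^k$, distinct points $e_1,\dots,e_b\in W$, and a finite family $\mathcal A$ of Lipschitz, strongly monotone maps of $\mathbb R^k$ such that:

(i) each $A\in\mathcal A$ vanishes at one of these points, $e_{j(A)}$, and the zero of every convex combination of members of $\mathcal A$ lies in $W$;

(ii) any $r$ adaptively chosen queries $(w_l,j_l)\in W\times\{1,\dots,b\}$ can be answered by vectors $u_l$ in such a way that some $A\in\mathcal A$ satisfies $A(w_l)=u_l$ and $j(A)\ne j_l$ for all $l$.

**Proof.** Identify $\mathbb R^k$ with the hyperplane $w_0+\dots+w_k=1$. Put $M=(k+2)^2$, and let $e_j$ be the point of this hyperplane proportional to $(1,M^j,\dots,M^{kj})$.

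We claim that, for every $w$ and every $S\subseteq\{1,\dots,b\}$, one can delete at most $|S|/(k+1)+k$ indices from $S$ so that $w$ is outside the convex hull of the remaining $e_j$. If some $w_i\le0$, nothing needs to be deleted. Otherwise, the upper envelope of the functions
$$\ell_i(s)=is-\log_Mw_i,\qquad0\le i\le k,$$
has at most $k$ breakpoints. Delete the at most $k$ integers at distance less than $1/2$ from a breakpoint. For each remaining $j$, one of the values $\ell_i(j)$ exceeds all the others by at least $1/2$. Choose the index $i^*$ that is the maximizer least often, and delete those $j$ for which it is the maximizer. The remaining points $y=e_j$ satisfy
$$y_{i^*}/w_{i^*}\le(k+2)^{-1}\sum_iy_i/w_i,$$
whereas $y=w$ does not. The claim follows.

A point outside a polytope is also outside some open ball containing the polytope. One ball serves for all distant $w$, and compactness applies to the other $w$. Thus, there are $\gamma>0$ and a finite set $\mathcal Q$ of functions $q(y)=\|y-a\|^2-\varrho^2$ with the following property. For every $(S,w)$, some $q\in\mathcal Q$ satisfies $q(w)\ge\gamma$, and $q(e_j)<0$ for all but at most $|S|/(k+1)+k$ indices $j\in S$. Let $W$ contain all the $e_j$ and all the centers $a$.

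For $q_1,\dots,q_r\in\mathcal Q$ and an index $j$ with $q_l(e_j)<0$ for all $l$, put
$$F=\max\{sq_1,\dots,s^rq_r,\ s^{r+1}\|\cdot-e_j\|^2\},\qquad A=\tau^{-1}(I-\operatorname{prox}_{\tau F}).$$
Here $s,\tau>0$ are small. These maps form $\mathcal A$. Since $F$ is strongly convex with minimizer $e_j$, the map $A$ is Lipschitz and strongly monotone, and $A(e_j)=0$. The formula for the subdifferential of a maximum shows that $A(w)$ is a positive multiple of $w-a$ for some $a\in W$. This proves (i).

Choose $s$ so small that, whenever $w\in W$ and $q_l(w)\ge\gamma$, the $l$th term of $F$ dominates all later terms on a ball of fixed radius about $w$. Then choose $\tau$ so small that $\operatorname{prox}_{\tau F}(w)$ always lies in the interior of that ball. In this situation, $A(w)$ depends only on $q_1,\dots,q_l$.

To prove (ii), start with $S=\{1,\dots,b\}$. At step $l$, choose $q_l$ for $(S,w_l)$ and return the value of $A(w_l)$ so determined. Then delete from $S$ the index $j_l$ and all $j$ with $q_l(e_j)\ge0$. While $|S|\ge(k+1)^2$, a step removes at most the fraction $2/(k+1)$ of $S$. Since
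$$b\,(1-2/(k+1))^r\ge b\,e^{-4r/(k+1)}\ge(k+1)^2,$$
some index survives all $r$ steps. $\square$

**Proof of Theorem 4.1.** Let $k=\lfloor(n-2)/6\rfloor$, and use the objects of Lemma 4.2. Let $m$ be a large multiple of $k$, and put
$$\rho=\tfrac14(3b)^{-m/k}.$$
Constants denoted by $C$ depend only on $k$.

*A Tree of Boxes.* To each word $a$ of length $|a|\le m$ in the letters $1,\dots,b$, we attach a box $B_a\subset\mathbb R^k$ with center $c_a$. The empty word has the box $[0,1]^k$. If $|a|=i$, divide the side of $B_a$ in coordinate $1+(i\bmod k)$ into $b$ equal intervals. The box $B_{aj}$ is obtained by keeping the middle third of the $j$th interval. Distinct boxes of the same depth are at distance at least $8\rho$.

With $[s]=\min\{1,\max\{0,s\}\}$, define
$$\psi_a(x)=[2-\operatorname{dist}(x,B_a)/\rho],\qquad\chi_a(x)=[3-\operatorname{dist}(x,B_a)/\rho].$$
These functions do not increase when the word is extended. We have $\chi_a=1$ on the support of $\psi_a$, and the $\chi_a$ of a given depth have disjoint supports.

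Fix $\delta_0>0$ such that the $e_j$ are more than $4\delta_0$ apart, and set
$$g_a(w)=c_a+\sum_j\big[2-\|w-e_j\|/\delta_0\big](c_{aj}-c_a),\qquad|a|<m.$$
For $|a|=m$, set $g_a=c_a$. Then $g_a$ is $C$-Lipschitz with values in $B_a$. If $|a|<m$ and $\|w-e_j\|\le\delta_0$, then $g_a(w)=c_{aj}$.

*The Equations.* An *instance* is a sequence $\omega=(A_1,\dots,A_m)\in\mathcal A^m$. Let $A_{m+1}$ be a fixed member of $\mathcal A$. The instance determines the words $j(A_1)\cdots j(A_i)$. Denote the objects attached to these words by $\psi_i,\chi_i,g_i,c_i$, and put $\psi_{m+1}=0$. On
$$P=[0,3m+1]\times[0,1]^k\times W\subset\mathbb R^{2k+1},$$
define
$$V_\omega(t,x,w)=\big(h(t)-\Psi(t,x),\ Y(t,x,w)\big)\in\mathbb R^{2k+1}.$$
The function $h$ increases affinely from $1-\theta/2$ to $1-\theta/4$, where $\theta\in(0,1/2)$ is a small constant depending only on $k$. The functions $\Psi$ and $Y$ are affine in $t$ between consecutive integers, with the following values:

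| $t$ | $\Psi$ | $Y$ |
|---|---|---|
| $3i$ | $\psi_i(x)$ | $\chi_i(x)\,(x-g_i(w),\,A_{i+1}(w))$ |
| $3i+1$ | $\psi_{i+1}(x)$ | $\chi_i(x)\,(x-g_i(w),\,A_{i+1}(w))$ |
| $3i+2$ | $\psi_{i+1}(x)$ | $\chi_{i+1}(x)\,(x-c_{i+1},\,A_{i+1}(w))$ |

Each $V_\omega$ is bounded by $C$ and is $C/\rho$-Lipschitz. Let $\mathcal V$ be the convex hull of these maps.

*Structure of a Convex Combination.* Let $V=\sum\mu_\omega V_\omega$, and now write $\Psi,Y$ for the averaged functions. Let $\mu(a)$ be the total weight of the instances whose word begins with $a$. The words with $\mu(a)>1-\theta$ form a chain $a_0,\dots,a_D$, where $|a_i|=i$.

Suppose that $\Psi(t,x)>1-\theta$. If $t\in[3i,3i+1]$, the disjointness of the supports gives $i\le D$ and $\psi_{a_i}(x)>0$. If $t\in[3i+1,3i+3]$, it gives $i+1\le D$ and $\psi_{a_{i+1}}(x)>0$. In both cases, each factor $\chi_a(x)$ present at time $t$ equals 1 for words in the chain and 0 for the other words. Let $Z$ be obtained from $Y$ by replacing the factors with these values. We have shown that
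$$\Psi(t,x)>1-\theta\quad\Longrightarrow\quad t\le3D+1\ \text{ and }\ Y(t,x,w)=Z(t,x,w).\tag{11}$$

For $0\le t\le3D+1$ and $(x,w)\in\mathbb R^{2k}$, we can write
$$Z(t,x,w)=\big(\pi(t)(x-\xi(t,w)),\ A^t(w)\big).$$
Here $1-\theta<\pi(t)\le1$, and $A^t$ is a nonnegative combination of members of $\mathcal A$ with total weight $\pi(t)$. The point $\xi(t,w)$ is:

- $g_{a_i}(w)$, on $[3i,3i+1]$;
- a convex combination of $g_{a_i}(w)$ and $c_{a_{i+1}}$, on $[3i+1,3i+2]$;
- a convex combination of $c_{a_{i+1}}$ and $g_{a_{i+1}}(w)$, on $[3i+2,3i+3]$.

Let $\|\zeta\|\le\theta\rho$. The maps $A^t$ are uniformly strongly monotone, so $Z(t,x,w)=\zeta$ can be solved first for $w$ and then for $x$. The solution $(x(t,\zeta),w(t,\zeta))$ is unique, bounded, and $C$-Lipschitz in $(t,\zeta)$.

We claim that $\Psi(t,x(t,\zeta))$ is nonincreasing in $t$. On $[3i,3i+1]$, the solution does not depend on $t$, and $\Psi$ is nonincreasing in $t$.

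On $[3i+1,3i+2]$, write $a_{i+1}=a_ij$. The terms of $A^t$ that do not vanish at $e_j$ have total weight less than $\theta$. Hence,
$$\|w(t,\zeta)-e_j\|\le C\theta\le\delta_0,$$
where the last inequality fixes the choice of $\theta$. It follows that $\xi=c_{a_{i+1}}$ at the solution. On $[3i+2,3i+3]$, we have $\xi\in B_{a_{i+1}}$ for every $w$. On both intervals, therefore, $x(t,\zeta)$ is within $2\|\zeta\|\le\rho$ of $B_{a_{i+1}}$, and $\Psi(t,x(t,\zeta))$ has the constant value $\mu(a_{i+1})$. This proves the claim.

*Existence and Stability of Zeros.* By the claim, the continuous function
$$H(t,\zeta)=h(t)-\Psi(t,x(t,\zeta))$$
increases in $t$ with slope at least $h'=\theta/(12m+4)$. We have $H(0,0)=h(0)-1<0$. By maximality of the chain, $\Psi(3D+1,\cdot)\le1-\theta$, so $H(3D+1,0)>0$. Thus, $H(t,0)=0$ for some $t$. The corresponding point $(t,x,w)$ lies in $P$ by Lemma 4.2(i), and it is a zero of $V$ by (11).

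For a single instance $V_\omega$, we have $\Psi(t,x(t,0))=1$ for $t\le3m$. Its zero therefore has $x=c_m$.

Next, let $p,p'\in P$ have first coordinates $t,t'$. Suppose that $V(p)=(v,\zeta)$ and $V(p')=(v',\zeta')$ have norm at most $\theta\rho$. Then (11) applies at both points, so $v=H(t,\zeta)$ and $v'=H(t',\zeta')$. Hence,
$$h'|t-t'|\le|v-v'|+C\rho^{-1}\|\zeta-\zeta'\|,$$
and consequently
$$\|p-p'\|\le Cm\rho^{-1}\|V(p)-V(p')\|.$$
For large $m$, Lemma 4.1 applies with $d=d'=2k+1$ and $R=\rho^{-2}$. The class $\{T_V:V\in\mathcal V\}$ is convex and each member has a zero, so it is admissible. It lives in dimension $6k+2\le n$, and we add zero coordinates if necessary. An evaluation of $T_V$ is equivalent to an evaluation of $V$.

*The Adversary.* Suppose that a method makes fewer than $mr$ evaluations. Count its output as a further query, and add arbitrary queries to reach $mr$. We answer in $m$ phases of $r$ queries each.

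At the start of phase $i+1$, the maps $A_1,\dots,A_i$ are fixed, with word $a$, and all earlier queries satisfy $\chi_a(x)=0$. Given a query $(t,x,w)$, let $j$ be the unique letter with $\chi_{aj}(x)>0$, or any letter if there is none. Submit $(w,j)$ to the procedure of Lemma 4.2(ii). Its answer specifies $A_{i+1}(w)$ and guarantees that $\chi_{i+1}(x)=0$. All deeper terms then vanish at $x$, so $V_\omega(t,x,w)$ is determined, and we return it. At the end of the phase, fix $A_{i+1}$ as provided by the lemma.

The resulting instance is consistent with all the answers. The output satisfies $\chi_m(x)=0$, so it is at distance at least $\rho$ from the zero. By (10), the value of $G$ at the output is at least $\rho^{114}$.

For small $\varepsilon$, take the largest multiple $m$ of $k$ for which $\rho\ge\varepsilon^{1/115}$. The output is then not an $\varepsilon$-solution. With absolute constants $c',c>0$,
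$$mr\ge c'\,\frac{k\log(1/\varepsilon)}{\log(3b)}\,(k+1)\log(k+1)\ge cn^2\log(1/\varepsilon).\qquad\square$$

**Remark 4.1.** After dividing $P$ by $2R$ and $V$ by $2R^2$, the class $\mathcal V$ satisfies the assumptions of Theorem 3.2 with $\sigma=R^{-4}\ge\varepsilon$. The residual at the output is at least $R^{-5}\rho>\varepsilon$. Hence, for $\sigma=\varepsilon\to0$, the order of the bound in Theorem 3.2 is also optimal for deterministic methods.

Finally, we examine assumptions (a) and (c).

**Theorem 4.2.** Let $0<\varepsilon\le\varepsilon_0(n)$.

(i) For $n\ge3$, there are normalized data for which (1) is solvable for every continuous map, and a convex class of 1-Lipschitz $\eta$-monotone maps $K\to\mathbb B$, on which every deterministic method needs at least $c_n\varepsilon^{-(n-2)/4}$ evaluations, where $c_n>0$.

(ii) For $n\ge4$, there are normalized data and a finite class of $\eta$-strongly monotone maps $K\to\mathbb B$ satisfying (a) and (b), on which every deterministic method needs at least $\varepsilon^{-cn}$ evaluations, where $c>0$ is absolute.

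**Proof.** (i) Put $d=n-1$, $K=[0,1]^d\times[0,1]$, $f=0$, and
$$\eta((x,t),(y,s))=\big((t-s)^2(x-y),\ t-s\big).$$
This kernel is skew and satisfies Proposition 2.1(ii). For an $L$-Lipschitz self-map $F$ of $[0,1]^d$, put
$$T_F(x,t)=(x-F(x),\ d\cdot t).$$
These maps form a convex class. They are $\eta$-monotone, because $\langle F(x)-F(y),x-y\rangle\le d$.

Let $(x,t)$ be an $\varepsilon$-solution. Testing at $(x,0)$ gives $d\cdot t^2\le\varepsilon$. Testing at $(F(x),t+1/2)$ then gives
$$\|x-F(x)\|^2\le4\varepsilon+2\sqrt{d\varepsilon}.$$
For fixed $d\ge2$ and a suitable constant $L$, a deterministic method needs $\Omega(\tau^{-(d-1)})$ evaluations to find $x$ with $\|x-F(x)\|\le\tau$; see Ref. 18, which sharpens Ref. 19. Take $\tau$ of order $\varepsilon^{1/4}$. Normalization changes only constants depending on $n$.

(ii) Let $d=\lfloor(n-1)/3\rfloor$, $P=[0,1]^d$, and $\rho=\varepsilon^{1/115}$. For $z$ in a grid of mesh $7\rho$, put
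$$V_z(p)=\Big(1-\big[2-\|p-z\|/\rho\big],\ \ \big[3-\|p-z\|/\rho\big](p-z)\Big)\in\mathbb R^{d+1}.$$
Let $V=\sum\mu_zV_z$ be a convex combination. If $\|V(p)\|\le1/3$, then $p$ is within $2\rho$ of the unique $z$ with $\mu_z\ge2/3$, and the last $d$ coordinates of $V(p)$ are $\mu_z(p-z)$. So Lemma 4.1 applies with $R=\rho^{-2}$.

The finite class $\{T_{V_z}\}$ satisfies (a) and (b), since $V_z(z)=0$. At any query, the answer $(1,0)$ is consistent with all but at most one $z$. By (10), at least $(7\rho)^{-d}-1$ evaluations are needed. $\square$

**Remark 4.2.** The data in Theorem 4.1 depend on $\varepsilon$, and the class constructed there need not contain all $\eta$-cocoercive maps. We do not know whether the factor $n^2$ remains necessary for skew kernels that make (1) solvable for every continuous map, such as those of Proposition 2.1(ii).
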